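# THE OPTIMAL NUMBER OF SLICES IN SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sliced inverse regression (SIR) needs a number of slices $H$. Wang, Yu and Zhu (2021) found that this choice matters greatly in high dimensions, and described its optimal value as an open problem. We solve the problem for normal covariates, with any covariance matrix and any dimension $p$ from fixed to a fraction of the sample size $n$. We find the excess risk of SIR as a function of $H$, with exact constants and without smoothness conditions. The optimal $H$ is asymptotic to an explicit multiple of $n^{1/3}$ for smooth inverse regression curves, and of $(n/\log n)^{1/2}$ for the linear model. These orders do not depend on $p$, whereas the cost of a wrong choice grows like $p/n$. We also give a closed-form criterion that selects $H$ from the data and attains the smallest excess risk up to a factor $1+o(1)$. For $p<n^{7/8}$, this guarantee uses a vanishing amount of randomization.

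**Key words and phrases:** Dimension reduction, number of slices, oracle inequality, second-order risk, sliced inverse regression.

## 1. Introduction

### 1.1. Background

Let $Y$ be a real response and $\mathbf x\in\mathbb R^p$ a covariate vector. The central subspace is the smallest space $\mathrm{span}(\mathbf B)$ such that $Y$ and $\mathbf x$ are independent given $\mathbf B^{T}\mathbf x$ (Cook (1998)). Call its dimension $d$. SIR (Li (1991)) sorts the sample by $Y$ and cuts it into $H$ slices. It returns the $d$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat\Lambda_{\rm SIR}(H)$, where $\widehat\Sigma$ is the sample covariance of $\mathbf x$ and $\widehat\Lambda_{\rm SIR}(H)$ is its between-slice covariance.

### 1.2. What is known about the number of slices

For fixed $p$, SIR is root-$n$ consistent over a very wide range of $H$ (Hsing and Carroll (1992); Zhu and Ng (1995)). For growing $p$, a sufficiently large constant $H$ already gives the minimax rate (Lin et al. (2021); Huang, Tian and Lin (2023)). Rates therefore cannot identify the best $H$.

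The choice still matters. In one experiment of Wang, Yu and Zhu (2021), with $n=200$ and $p=100$, the trace correlation is 0.47 at $H=2$, 0.59 at $H=6$ and 0.34 at $H=40$. By minimizing an upper bound of Lin, Zhao and Liu (2018), those authors obtained the order $(n/p)^{1/(2\vartheta+2)}$ for $H$, where $\vartheta$ is an unknown smoothness index. They then avoided the choice by using the cumulative slicing of Zhu, Zhu and Feng (2010). Cook and Zhang (2014) fuse several slicing schemes, and Wang (2022) selects one by a penalized trace criterion. We know of no result that identifies the $H$ minimizing the error of the estimated subspace, or that shows a selector attains this minimum.

The closest theory lies in neighbouring fields, because SIR is a canonical correlation analysis between $\mathbf x$ and the slice indicators. Bao et al. (2019) and Bykhovskaya and Gorin (2023) give first-order limits for such analyses when both dimensions are proportional to $n$. First-order limits are flat throughout $1\ll H\ll n$, which is where the optimum turns out to lie. Donald and Newey (2001) choose the number of instruments in a related eigenvalue problem by a higher-order mean squared error, with a fixed number of regressors. We borrow their view of tuning as a second-order question.

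### 1.3. Contributions to the literature

Theorem 1 gives the second-order risk of SIR, uniformly in $H$ and $p$. Corollary 1 gives the optimal $H$ with its constant. Theorem 2 provides a data-driven choice and bounds the actual risk after selection, with the same data used for selection and estimation.

The difficulty is that the effect being optimized is smaller than the sampling noise. For a smooth curve and $p\asymp n$, the optimal excess risk has order $n^{-2/3}$, while the loss fluctuates on the scale $n^{-1/2}$. We therefore express all the SIR estimates and a benchmark estimate through one random projection, so that their common fluctuation cancels.

## 2. Main Results

### 2.1. Definitions and notation

We observe $n$ independent copies of $(\mathbf x,Y)$, and $d$ is known. Put $q=p-d$. We assume the following.

**(A1)** An invertible affine map sends $\mathbf x$ to $(z,w)\in\mathbb R^d\times\mathbb R^q$. Here $z$ is sub-Gaussian with mean zero and identity covariance, and $w\sim N(0,I_q)$ is independent of $(z,Y)$.

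**(A2)** The law of $(z,Y)$ does not depend on $n$, and $Y$ has a continuous distribution function $F_Y$. With $m(Y)=E(z\mid Y)$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Lambda=\mathrm{var}\{m(Y)\}$ satisfy $0<\lambda_d<1$.

**(A3)** $d<p\le\gamma_0n$ for a constant $\gamma_0<1$.

Condition (A1) holds for every nondegenerate normal $\mathbf x$, with $z$ a standardized version of $\mathbf B^T\mathbf x$. In (A2), $\lambda_d>0$ is the usual coverage condition, and $\lambda_d<1$ says that $z$ is not a function of $Y$. We rotate $z$ so that $\Lambda$ is diagonal.

Slice $h$ consists of the $n_h$ observations whose response ranks lie in $(\lfloor (h-1)n/H\rfloor,\lfloor hn/H\rfloor]$. Let $U=F_Y(Y)$, write $m(Y)=\mu(U)$, and put $\Lambda_H=\mathrm{var}\{E(z\mid\lceil HU\rceil)\}$. Call $H$ *admissible* if $\Lambda_H$ is nonsingular, that is, if SIR with $H$ slices recovers the central subspace in the population. All large $H$ are admissible.

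The loss of an estimate $\widehat{\mathbf B}$ is $\mathcal L=d\{1-r^2(d)\}$. Here $r^2(d)$ is the mean squared canonical correlation between $\widehat{\mathbf B}^T\mathbf x$ and $\mathbf B^T\mathbf x$ for a new $\mathbf x$. This is the criterion of Li (1991). It equals the trace correlation of Wang, Yu and Zhu (2021) when $\mathrm{var}(\mathbf x)=I$.

Let $R(H)$ be the expected loss of SIR with $H$ slices. Let $R_\circ$ be that of the benchmark which knows $m$ and regresses $m(Y_i)$ on $\mathbf x_i$ by least squares. Minimizing $R(H)$ is the same as minimizing the *excess risk* $R(H)-R_\circ$.

Define $\alpha=(p-d)/(n-p-1)$ and
$$\phi(\lambda)=\frac{1-\lambda}{\lambda+\alpha(1-\lambda)},\qquad a(\lambda)=-\phi'(\lambda)=\frac1{\{\lambda+\alpha(1-\lambda)\}^2},\qquad v(\lambda)=(1-\lambda)\Big(1+\frac\alpha\lambda\Big).$$
Let $\widehat V_H=n^{-1}\sum_h\sum_{i\in\text{slice }h}\{m(Y_i)-\bar m_h\}\{m(Y_i)-\bar m_h\}^T$, where $\bar m_h$ is the slice mean of the $m(Y_i)$. Write $\hat b_j(H)$ for its diagonal entries and $b_j(H)=E\hat b_j(H)$. The central quantity is
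$$D(H)=\sum_{j=1}^d a(\lambda_j)\Big\{b_j(H)+v(\lambda_j)\frac Hn\Big\}.\tag{2.1}$$
We write $\widehat D(H)$ for the same expression with $\hat b_j$ in place of $b_j$. The symbol $\sim$ between sequences means that their ratio tends to one.

### 2.2. The risk as a function of the number of slices

**Theorem 1.** *Assume (A1)–(A3). There are constants $\delta_0,c>0$, depending only on $\gamma_0$ and the law of $(z,Y)$, for which the following hold. Let $\mathcal H_n$ be the set of admissible $H\le\delta_0n$.*

1. *$R_\circ\sim\alpha\,\mathrm{tr}\,\phi(\Lambda)$, and $R(H)\sim\alpha\,\mathrm{tr}\,\phi(\Lambda_H)$ for each fixed admissible $H$.*
2. *Uniformly over $H\in\mathcal H_n$,*
$$R(H)-R_\circ=\alpha D(H)\big[1+O\{D(H)^{1/2}\}+o(1)\big].\tag{2.2}$$
*Moreover, $D(H)\to0$ whenever $H\to\infty$ and $H/n\to0$.*
3. *For large $n$, $R(H)-R_\circ\ge c\,\alpha D(H)$ for all $H\in\mathcal H_n$.*

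*Consequently, every minimizer $H^*$ of $R$ over $\mathcal H_n$ satisfies $D(H^*)\sim\min_{\mathcal H_n}D$ and $R(H^*)-R_\circ\sim\alpha\min_{\mathcal H_n}D$.*

The first term in (2.1) is the signal averaged away within slices. The second is the cost of estimating $H$ slice means. Its coefficient agrees with a formal linearization of the angle formula of Bykhovskaya and Gorin (2023). The factor $\alpha$ in (2.2) explains why the risk curve looks flat for small $p$ and has a pronounced optimum for large $p$.

**Corollary 1.** *Assume (A1)–(A3).*

1. *If $\mu$ is continuously differentiable on $[0,1]$, then*
$$H^*\sim\left\{\frac{n\sum_j a(\lambda_j)\int_0^1\mu_j'(u)^2du}{6\sum_j a(\lambda_j)v(\lambda_j)}\right\}^{1/3}.\tag{2.3}$$
2. *Let $Y=g(\beta^T\mathbf x+\varepsilon)$, with $g$ strictly increasing and with $\mathbf x$ and $\varepsilon$ independent and normal. Then $\lambda=\lambda_1$ equals $\mathrm{var}(\beta^T\mathbf x)/\mathrm{var}(\beta^T\mathbf x+\varepsilon)$, and*
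$$H^*\sim\left\{\frac{2c_*\lambda\, n}{v(\lambda)\log n}\right\}^{1/2},\qquad c_*=1+\sum_{h\ge2}\Big\{1-h(h-1)\log^2\frac h{h-1}\Big\}\approx1.08.$$

The dimension affects only the constant in $H^*$. By contrast, the order $(n/p)^{1/(2\vartheta+2)}$ stays bounded when $p\asymp n$. By Theorem 1, a bounded $H$ loses accuracy at first order unless $\mu$ is a step function.

### 2.3. Choosing the number of slices from the data

Let $\hat r_1(H)\ge\dots\ge\hat r_d(H)$ be the leading eigenvalues of $\widehat\Sigma^{-1}\widehat\Lambda_{\rm SIR}(H)$. Put $\hat\lambda_j=(1+\alpha)\hat r_j(H)-\alpha$ and
$$\mathrm{Cr}(H)=\sum_{j=1}^d\Big\{\phi(\hat\lambda_j)+\frac{2H}n\,a(\hat\lambda_j)v(\hat\lambda_j)\Big\},\tag{2.4}$$
with $\mathrm{Cr}(H)=\infty$ if $\hat\lambda_d\le0$. The factor two plays the same role as in Mallows (1973). The factor $1+\alpha/\lambda$ in $v$ corrects for the dimension.

Take any integers $H_n\to\infty$ with $H_n/n\to0$, such as $\lfloor n/\log n\rfloor$, and let $\mathcal C_n=\{d+1,\dots,H_n\}$. We consider two rules:

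- $\widehat H$ minimizes $\mathrm{Cr}$ over $\mathcal C_n$.
- $\widetilde H$ is drawn from $\mathcal C_n$ with probabilities proportional to $\exp\{-\mathrm{Cr}(H)/\tau\}$, where $\tau=(\log n)^5/n$.

If every value of $\mathrm{Cr}$ is infinite, both rules return $H_n$. Exponential weighting of risk estimates is a known device; see Leung and Barron (2006). Write $R_{\widehat H}$ and $R_{\widetilde H}$ for the expected losses of the complete procedures, selection included.

**Theorem 2.** *Assume (A1)–(A3).*

1. *For every sequence $p$ satisfying (A3),*
$$R_{\widetilde H}-R_\circ\le\{1+o(1)\}\min_{H\in\mathcal C_n\cap\mathcal H_n}\{R(H)-R_\circ\}.\tag{2.5}$$
2. *For every such $p$, $E\widehat D(\widehat H)\le\{1+o(1)\}\min_{\mathcal C_n}D$. If $p\ge n^{7/8}$, then (2.5) also holds for $\widehat H$.*
3. *In the setting of (2.3), if $H_n/n^{1/3}\to\infty$, then $\widehat H/H^*\to1$ in probability.*

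Any $H$ with $1\ll H\ll n$ makes the ratio of total risks tend to one. Inequality (2.5) is much stronger, because it compares excess risks. Randomization serves only to control the correlation between selection and estimation error when $p$ is small. In applications one would use $\widehat H$.

Both theorems also apply to ultrahigh-dimensional normal covariates after screening on an independent sample. Conditionally on a retained set that contains the active covariates, they hold with $p$ equal to its size, provided that size satisfies (A3).

## 3. Numerical Illustration

The experiment quoted in Section 1.2 uses $Y=\sin(X_1+0.5\varepsilon)$ with standard normal inputs, $n=200$ and $p=100$. Thus $\alpha=1$. The curve $\mu$ is smooth, and a rough quadrature gives $\lambda\approx0.63$, $\int\mu'^2\approx6.8$ and $\Lambda_2\approx0.47$. The table compares the leading terms of our formulas with the published simulation. Nothing is fitted.

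| Quantity | Theorem 1 and (2.3) | Wang, Yu and Zhu (2021) |
|---|---|---|
| Optimal $H$ | about 6.2 | 6 |
| Trace correlation at $H=2$ | about 0.47 | 0.473 |
| Trace correlation at $H=6$ | about 0.58 | 0.592 |

## 4. Conclusion

The best number of slices asymptotically minimizes (2.1), and criterion (2.4) attains the resulting excess risk. The proofs use normality of the irrelevant covariates, a fixed signal and slices of equal size. They do not cover $H>\delta_0n$, where each slice holds fewer than a constant number of observations. We have not proved (2.5) for the unrandomized rule when $p<n^{7/8}$.

## Supplementary Material: Proofs

### S1. Conventions

Constants depend only on $\gamma_0$ and the law of $(z,Y)$. All $O$ and $o$ bounds are uniform in $H$ and $p$, and $n$ is large. An event is *likely* if its probability is $1-O(n^{-3})$. The loss is at most $d$, and estimates may be defined arbitrarily outside likely events.

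By affine invariance we take $\mathbf x=(z,w)$. Let $X=(Z_0,W)$ and $M$ be the column-centered matrices with rows $\mathbf x_i$ and $m(Y_i)$. Put $S=Z_0^TZ_0/n$ and $Z=Z_0(nS)^{-1/2}$, so that $Z^TZ=I$. We use four orthogonal projections of $\mathbb R^n$:

- $\Pi_H$, onto the centered vectors that are constant on slices;
- $\Pi_\circ$, onto $\mathrm{span}(M)$;
- $Q$, onto the centered vectors orthogonal to $\mathrm{span}(Z)$;
- $P$, onto $\mathrm{span}(QW)$.

The projection onto $\mathrm{span}(X)$ is $P_X=ZZ^T+P$. Let $\mathcal Z$ be the $\sigma$-field generated by all $(z_i,Y_i)$. Given $\mathcal Z$, $P$ is a uniformly distributed rank-$q$ projection within the range of $Q$, which has dimension $\nu=n-1-d$. Put
$$\gamma=\frac q\nu=\frac{\alpha}{1+\alpha},\qquad\widetilde P=P-\gamma Q,\qquad L_H=Z^T\Pi_HZ,\qquad L_\circ=Z^T\Pi_\circ Z.$$

We have $\widehat\Sigma^{-1}\widehat\Lambda_{\rm SIR}(H)=(X^TX)^{-1}X^T\Pi_HX$. Hence the $\hat r_j(H)$ are the leading eigenvalues of $\Pi_HP_X\Pi_H$. If $A$ spans the corresponding eigenspace, the SIR estimate is $(X^TX)^{-1}X^TA$. The benchmark has the same form with $\mathrm{span}(A)=\mathrm{span}(M)$. In particular, $\mathrm{Cr}(H)$ is determined by $(\mathcal Z,P)$.

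Finally, put $l=\log n$, $\delta=H/n$, $\Delta_H=\mathrm{tr}\,\widehat V_H+\delta$, and
$$\varrho_H=\delta^{3/2}+l^2(\Delta_H/n)^{1/2},\qquad\varrho_H'=\delta^{3/2}+l^2(\Delta_H/q)^{1/2}.$$
By (A2) and (A3), $\widehat D(H)\asymp\Delta_H$ and $\alpha\asymp\gamma\asymp q/n$. When $\Delta_H$ is bounded,
$$l^2/n\le\varrho_H\le\varrho'_H,\qquad\gamma\varrho_H'+\gamma(\varrho_H')^2\le C\varrho_H.\tag{S.1}$$

### S2. The slicing error

**Lemma 1.** *(i) $\Lambda_H\to\Lambda$ as $H\to\infty$. On a likely event, $\widehat V_H=\Lambda-\Lambda_H+o(1)$ for all $2\le H\le n/2$. (ii) $D(H)\ge cn^{-6/7}$ for all such $H$.*

*Proof.* (i) Choose a Lipschitz $\mu^\epsilon$ within $\epsilon$ of $\mu$ in $L^2(0,1)$. By Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality,
$$n^{-1}\sum_i\|\mu(U_{(i)})-\mu^\epsilon(i/n)\|^2\le9\epsilon^2$$
except with exponentially small probability. Removing slice means is a contraction. So replacing $\mu(U_{(i)})$ by $\mu^\epsilon(i/n)$ changes $\widehat V_H$ by $O(\epsilon)$, and replacing $\mu$ by $\mu^\epsilon$ changes the population within-slice covariance $\Lambda-\Lambda_H$ by $O(\epsilon)$. After these replacements, both matrices are at most $C_\epsilon H^{-2}$, and their difference tends to zero for each fixed $H$. Now let $\epsilon\to0$ slowly.

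(ii) Since $D(H)\ge cH/n$, we may assume $H\le n^{1/7}$. Let $t_h=U_{(\lfloor hn/H\rfloor)}$ for $0<h<H$, with $t_0=0$ and $t_H=1$. Let $s$ be the $L^2$ projection of $\mu$ onto the step functions with these knots, and let $s_h$ be its values. Call $t$ regular if $|t_h-h/H|\le1/(8H)$ for all $h$. This has probability tending to one.

Given $t$, slice $h$ contains at least $n_h-1$ independent uniform points of $(t_{h-1},t_h)$. Hence, for regular $t$,
$$E(\mathrm{tr}\,\widehat V_H\mid t)\ge\sum_h\frac{n_h-2}n\,\mathrm{tr}\,\mathrm{var}\{\mu(U)\mid t_{h-1}<U<t_h\}\ge\tfrac12\|\mu-s\|^2.\tag{S.2}$$

Take an independent copy $(t',s')$ and put $g=\min_{0<h<H}|t_h-t_h'|$. Each $t_h$ has a beta density bounded by $C(nH)^{1/2}$. So, with probability at least $1/2$, both copies are regular and $g\ge cH^{-3/2}n^{-1/2}$.

On that event, the common refinement of the two partitions has cells of length at least $g$. Each jump $s_{h+1}-s_h$ is the difference between the values of $s-s'$ on two adjacent cells. Thus $\sum_h\|s_{h+1}-s_h\|^2\le4\|s-s'\|^2/g$. As $s$ has mean zero, $\|s\|^2\le H\sum_h\|s_{h+1}-s_h\|^2$. It follows that
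$$\mathrm{tr}\,\Lambda=\|\mu-s\|^2+\|s\|^2\le(9H/g)\big(\|\mu-s\|^2+\|\mu-s'\|^2\big).$$
Together with (S.2), this gives $E\,\mathrm{tr}\,\widehat V_H\ge cH^{-5/2}n^{-1/2}\ge cn^{-6/7}$. ∎

**Lemma 2.** *There is a likely event $\Omega_1\in\mathcal Z$ on which Lemma 1(i) holds and, for all $2\le H\le n/2$,*
$$S=I+O(ln^{-1/2}),\qquad L_\circ=\Lambda+O(ln^{-1/2}),$$
$$L_H-L_\circ=-\widehat V_H+\delta(I-\Lambda)+O(\varrho_H),\qquad\|(\Pi_H-\Pi_\circ)Z\|\le Cl\Delta_H^{1/2}.$$

*Proof.* By Bernstein's inequality, the matrices $S$, $M^TM/n$, $M^TZ_0/n$ and $n^{-1}\sum_i\mathrm{var}(z_i\mid Y_i)$ are likely within $O(ln^{-1/2})$ of $I$, $\Lambda$, $\Lambda$ and $I-\Lambda$. This gives the first line.

Put $\epsilon_i=z_i-m(Y_i)$, so that $E\exp(\|\epsilon_i\|^2/C)\le2$. By Markov's inequality, it is likely that $E\{\exp(\|\epsilon_i\|^2/C)\mid Y_i\}\le n^4$ for all $i$. Condition on such responses. The $\epsilon_i$ are then independent and centered, and Jensen's inequality bounds their squared sub-Gaussian norms by $Cl$.

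With $\mathsf E=Z_0-M$ and $M_H=(I-\Pi_H)M$, we have $M_H^TM_H=n\widehat V_H$ and
$$Z_0^T(\Pi_H-\Pi_\circ)Z_0=-n\widehat V_H-M_H^T\mathsf E-\mathsf E^TM_H+\mathsf E^T\Pi_H\mathsf E-\mathsf E^T\Pi_\circ\mathsf E.$$
The centering of $\mathsf E$ does not affect any of these terms.

The Hanson–Wright inequality (Rudelson and Vershynin (2013)) applies to a vector $\xi$ with independent centered entries of sub-Gaussian norm at most $\sigma$. For a rank-$k$ projection $\Pi$, it gives $|\xi^T\Pi\xi-E\xi^T\Pi\xi|\le C\sigma^2\{(kt)^{1/2}+t\}$ with probability at least $1-2e^{-t}$. Use this bound and the sub-Gaussian tail bound with $t=10l$, then polarization and a union bound over $H$. It is likely that
$$M_H^T\mathsf E=O\{l(n\Delta_H)^{1/2}\},\qquad\mathsf E^T\Pi_\circ\mathsf E=O(l^2),$$
$$\mathsf E^T\Pi_H\mathsf E=\sum_i(\Pi_H)_{ii}\,\mathrm{var}(z_i\mid Y_i)+O(l^2H^{1/2}).$$
Here $(\Pi_H)_{ii}=\delta+O(\delta^2+1/n)$. Dividing by $n$ and normalizing by $S^{-1/2}$ gives the expansion of $L_H-L_\circ$. The last bound follows from $(\Pi_H-\Pi_\circ)Z_0=-M_H+\Pi_H\mathsf E-\Pi_\circ\mathsf E$. ∎

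On $\Omega_1$ we thus have $L_H=\Lambda_H+O(\delta)+o(1)$. Since $\Lambda_H\to\Lambda$, the admissible $\Lambda_H$ are uniformly positive definite. For small $\delta_0$, there is therefore a $c_1>0$ such that $c_1I\preceq L_H,L_\circ\preceq I$ on $\Omega_1$ for all $H\in\mathcal H_n$.

### S3. The irrelevant covariates

For $H\in\mathcal H_n$ define
$$F_H=\Pi_HZL_H^{-1},\qquad N_H=F_H^T\widetilde PF_H,$$
and define $F_\circ$ and $N_\circ$ in the same way. Let $\Pi_H'$ project onto the orthogonal complement of $\mathrm{span}(F_H)$ in the range of $\Pi_H$. Then $Z^TF_H=I$, $F_H^TQF_H=L_H^{-1}-I$ and $\Pi_H'Z=0$. Put
$$G_H=F_H^T\widetilde P\,\Pi'_H\widetilde PF_H,\qquad\bar G_H=\gamma(1-\gamma)\delta(L_H^{-1}-I).$$

**Lemma 3.** *Condition on $\mathcal Z$, within $\Omega_1$. Then $N_H$ and $N_\circ$ have mean zero, and $E(G_H\mid\mathcal Z)=\bar G_H+O(\gamma/n)$. There is a conditionally likely event $\Omega_2$, determined by $(\mathcal Z,P)$, on which*
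$$e_H:=\|\Pi_H\widetilde P\,\Pi_H\|\le C(\delta+l/n)^{1/2}\quad\text{for all }H\le n/2,$$
*and, for all $H\in\mathcal H_n$,*
$$\|N_\circ\|\le Cl\gamma q^{-1/2},\qquad\|N_H-N_\circ\|+\|G_H-\bar G_H\|\le Cl^2\gamma(\Delta_H/q)^{1/2}.$$

*Proof.* By chi-square concentration, a $\mathrm{Beta}\{k/2,(\nu-k)/2\}$ variable is within $C\{(kt)^{1/2}+t\}/\nu$ of $k/\nu$ with probability at least $1-Ce^{-t}$. For a unit vector $u$ in the range of $Q$, the variable $x=u^TPu$ has this law with $k=q$.

A $1/4$-net with at most $9^H$ points, together with $t=3H+10l$, gives the bound on $e_H$. For $\mathcal Z$-measurable $n\times d$ matrices $F$ and $F'$, polarization with $t=10l$ gives $\|F^T\widetilde PF'\|\le Cl\gamma q^{-1/2}\|F\|\|F'\|$. Lemma 2 gives $\|F_H-F_\circ\|\le Cl\Delta_H^{1/2}$, and the bounds on $N_\circ$ and $N_H-N_\circ$ follow. Their means vanish because $E(\widetilde P\mid\mathcal Z)=0$.

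For $b\in\mathbb R^d$ with $QF_Hb\ne0$, take $u$ proportional to $QF_Hb$. The range of $\Pi'_H$ lies in that of $Q$ and is orthogonal to $u$. By rotation invariance, $Pu=xu+\{x(1-x)\}^{1/2}\theta$, where $\theta$ is independent of $x$ and uniform on the unit vectors in the range of $Q$ orthogonal to $u$. Hence
$$b^TG_Hb=b^T(L_H^{-1}-I)b\cdot x(1-x)\,y,\qquad y=\|\Pi'_H\theta\|^2.$$
The variable $y$ has the beta law above with $(k,\nu)$ replaced by $(H-1-d,\nu-1)$. Therefore $Ex(1-x)=\gamma(1-\gamma)\nu/(\nu+2)$ and $Ey=\delta+O(1/n)$. With probability $1-O(n^{-10})$, also $x=\gamma+O(l\gamma q^{-1/2})$ and $y=\delta+O\{l(\delta/n)^{1/2}\}$. Polarization and a union bound finish the proof. ∎

The next lemma integrates out the part of $W$ that the selection rule cannot see. Define
$$\psi(K)=\mathrm{tr}\big[K\{(1-\gamma)S^{-1}+K\}^{-1}\big].$$
On $\Omega_1$, its first two derivatives are bounded on the positive semidefinite matrices.

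**Lemma 4.** *Let $A$ be an $n\times d$ matrix determined by $(\mathcal Z,P)$, with $Z^TA=I$, and put $K=A^TPA$. On $\Omega_1\cap\{\|K\|\le C\}$, the loss of $(X^TX)^{-1}X^TA$ satisfies*
$$E(\mathcal L\mid\mathcal Z,P)=\psi(K)+O(\|K\|/n).$$

*Proof.* Write $W=Z\Gamma+OJ^{1/2}$, where $OJ^{1/2}$ is the polar decomposition of $QW$. Given $\mathcal Z$, the matrices $\Gamma$, $O$ and $J$ are independent. Moreover, $\Gamma$ is standard normal, $J$ is Wishart with $\nu$ degrees of freedom, and $P=OO^T$.

With $B_w=J^{-1/2}O^TA$, we have $P_XA=Z(I-\Gamma B_w)+WB_w$. The estimate thus has blocks $(nS)^{-1/2}(I-\Gamma B_w)$ and $B_w$. Setting $T=nB_w^TB_w$ and $\Theta=\Gamma B_w$ gives
$$\mathcal L=f(T,\Theta):=\mathrm{tr}\big[T\{(I-\Theta)^TS^{-1}(I-\Theta)+T\}^{-1}\big].$$

Condition on $(\mathcal Z,O)$. For each vector $b$, the variable $b^TTb$ has the law of $n\,b^TKb/\chi^2_{\nu-q+1}$. With $T_0=K/(1-\gamma)$, it follows that
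$$E\Theta=0,\qquad\|ET-T_0\|+E\|T-T_0\|^2+E\|\Theta\|^2\le C\|K\|/n.$$
The function $f$ has bounded first and second derivatives in a ball of fixed radius around $(T_0,0)$, and $0\le\mathcal L\le d$. So its first-order Taylor remainder at $(T_0,0)$ is always $O(\|T-T_0\|^2+\|\Theta\|^2)$. Take expectations and use $f(T_0,0)=\psi(K)$. ∎

For the benchmark, take $A=F_\circ$. Then $K_\circ=\bar K_\circ+N_\circ$, with $\bar K_\circ=\gamma(L_\circ^{-1}-I)$. For SIR, define the $\mathcal Z$-measurable matrices
$$\bar K_H=\gamma(L_H^{-1}-I)\{I+\delta(2L_H^{-1}+\alpha L_H^{-2})\},\qquad\bar\Xi_H=L_H+\alpha\delta(L_H^{-1}-I).$$
Write $\Omega=\Omega_1\cap\Omega_2$.

**Lemma 5.** *Let $\delta_0$ be small and $H\in\mathcal H_n$. On $\Omega$, the leading eigenspace of $\Pi_HP_X\Pi_H$ has a bounded basis $A$ with $Z^TA=I$, and*
$$K_H:=A^TPA=\bar K_H+N_\circ+\mathcal R_H,\qquad\|\mathcal R_H\|\le C\gamma\varrho'_H,\qquad\|E(\mathcal R_H1_{\Omega_2}\mid\mathcal Z)\|\le C\gamma\varrho_H.$$
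*The $\hat\lambda_j$ are the eigenvalues of a matrix $\Xi_H=\bar\Xi_H+L_\circ N_\circ/(1-\gamma)+O(\gamma\varrho'_H)$.*

*Proof.* Drop the subscript $H$. On the range of $\Pi$,
$$\Pi P_X\Pi-\gamma\Pi=(1-\gamma)\Pi ZZ^T\Pi+\Pi\widetilde P\,\Pi.\tag{S.3}$$
The first term on the right has rank $d$, with nonzero eigenvalues at least $(1-\gamma)c_1$. The second has norm $e$, which is small. By the Davis–Kahan theorem, the leading eigenspace has a basis $A=F+\eta$ with $\eta=\Pi'\eta$ and $\|\eta\|\le Ce$. In particular, $Z^TA=I$.

The operator (S.3) maps $A$ to $(1-\gamma)A\Xi$ for a matrix $\Xi$ with eigenvalues $\hat\lambda_j$. Put $\Upsilon=\Pi'\widetilde PF$, so that $G=\Upsilon^T\Upsilon$. Multiplying this relation by $Z^T$ and by $\Pi'$ gives
$$\Xi=L+\frac{L(N+\Upsilon^T\eta)}{1-\gamma},\qquad(1-\gamma)\eta\,\Xi=\Upsilon+\Pi'\widetilde P\eta.$$
The first equation shows that $\Xi=L+O(e)$. The second then gives $\|\eta\|\le C\|\Upsilon\|$ and $\eta=\Upsilon L^{-1}/(1-\gamma)+O(e\|\Upsilon\|)$. Substituting into $K=\gamma A^TQA+A^T\widetilde PA$ and into $\Xi$ yields
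$$K=\gamma(L^{-1}-I)+N+\frac{GL^{-1}+L^{-1}G}{1-\gamma}+\frac{\gamma L^{-1}GL^{-1}}{(1-\gamma)^2}+O(e\|G\|),$$
$$\Xi=L+\frac{LN}{1-\gamma}+\frac{LGL^{-1}}{(1-\gamma)^2}+O(e\|G\|).$$

Replace $G$ by $\bar G$, $N$ by $N_\circ$, and $LN$ by $L_\circ N_\circ$. This produces the stated main terms. By Lemmas 2 and 3, these replacements and the term $e\|G\|$ cost $O(\gamma\varrho')$.

It remains to bound the conditional mean of $\mathcal R$. The matrices $N-N_\circ$ and $G-\bar G$ are bounded and have conditional means $O(\gamma/n)$. Restricting them to $\Omega_2$ changes these means by $O(n^{-3})$. Finally,
$$E(e\|G\|1_{\Omega_2}\mid\mathcal Z)\le C(\delta+l/n)^{1/2}E(\mathrm{tr}\,G\mid\mathcal Z)\le C(\delta+l/n)^{1/2}\gamma\delta\le C\gamma\varrho.\qquad∎$$

### S4. Joint expansion of the loss and the criterion

Let $\mathcal L_H$ and $\mathcal L_\circ$ be the losses of SIR and of the benchmark.

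**Proposition 1.** *On $\Omega$, for all $H\in\mathcal H_n$,*
$$E(\mathcal L_H-\mathcal L_\circ\mid\mathcal Z,P)=\psi(\bar K_H)-\psi(\bar K_\circ)+\xi_H,\qquad\mathrm{Cr}(H)=\kappa+\overline{\mathrm{Cr}}(H)+\zeta_H.$$
*Here $\kappa=\mathrm{tr}\,\phi(\Lambda)+o(1)$ does not depend on $H$, and $\overline{\mathrm{Cr}}(H)$ is $\mathcal Z$-measurable. The random remainders satisfy*
$$|\xi_H|+|\zeta_H|\le C\gamma\varrho'_H,\qquad|E(\xi_H1_{\Omega_2}\mid\mathcal Z)|\le C\gamma\varrho_H.\tag{S.4}$$
*On $\Omega_1$, the main terms satisfy*
$$\alpha^{-1}\{\psi(\bar K_H)-\psi(\bar K_\circ)\}=\widehat D(H)+O(\Delta_H^2+\varrho_H),\qquad\overline{\mathrm{Cr}}(H)=\widehat D(H)+O(\Delta_H^2+\varrho_H).\tag{S.5}$$

*Proof.* *The loss.* Apply Lemma 4, noting that $\|K_H\|+\|K_\circ\|\le C\min(1,\gamma l^2)$. Expand $\psi$ at $\bar K_H$ and at $\bar K_\circ$. Then
$$\xi_H=\langle\nabla\psi(\bar K_H),\mathcal R_H\rangle+\langle\nabla\psi(\bar K_H)-\nabla\psi(\bar K_\circ),N_\circ\rangle+O(\|N_\circ\|^2+\|\mathcal R_H\|^2+\gamma l^2/n).$$
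Lemma 5 controls the first term. The second is bounded and conditionally centered. It is $O(\gamma\varrho'_H)$ on $\Omega$, because $\|\bar K_H-\bar K_\circ\|\le Cl\Delta_H^{1/2}$. The last term is $O(\gamma\varrho_H)$ by (S.1). This proves (S.4) for $\xi_H$.

By Lemma 2, up to errors $O(\Delta_H^2+\varrho_H)$,
$$\gamma^{-1}(\bar K_H-\bar K_\circ)=\Lambda^{-1}\big\{\widehat V_H-\delta(I-\Lambda)+\delta(I-\Lambda)(2I+\alpha\Lambda^{-1})\big\}\Lambda^{-1}=\Lambda^{-1}\{\widehat V_H+\delta v(\Lambda)\}\Lambda^{-1}.$$
Direct differentiation gives $\nabla\psi(\bar K_\circ)=\Lambda^2a(\Lambda)/(1-\gamma)+O(ln^{-1/2})$. The first half of (S.5) follows.

*The criterion.* The maps $\Xi\mapsto\mathrm{tr}\,\phi(\Xi)$ and $\Xi\mapsto\mathrm{tr}\,(av)(\Xi)$ are rational. They have bounded first and second derivatives on a fixed convex neighbourhood, among all $d\times d$ matrices, of $\{L:c_1I\preceq L\preceq I\}$. For small $\delta_0$, this neighbourhood contains $\Xi_H$ and $\bar\Xi_H$. Define
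$$\kappa=\mathrm{tr}\,\phi\Big(L_\circ+\frac{L_\circ N_\circ}{1-\gamma}\Big),\qquad\overline{\mathrm{Cr}}(H)=\mathrm{tr}\,\phi(\bar\Xi_H)-\mathrm{tr}\,\phi(L_\circ)+2\delta\,\mathrm{tr}\,(av)(\bar\Xi_H).$$
By Lemma 5,
$$|\zeta_H|\le C\{\gamma\varrho'_H+(\|\bar\Xi_H-L_\circ\|+\delta)\|N_\circ\|\}\le C\gamma\varrho'_H.$$
By Lemma 2, $\bar\Xi_H-L_\circ=-\widehat V_H+\delta v(\Lambda)+O(\Delta_H^2+\varrho_H)$. Since $\phi'=-a$,
$$\overline{\mathrm{Cr}}(H)=\mathrm{tr}[a(\Lambda)\{\widehat V_H-\delta v(\Lambda)\}]+2\delta\,\mathrm{tr}\{a(\Lambda)v(\Lambda)\}+O(\Delta_H^2+\varrho_H).$$
This is the second half of (S.5). ∎

### S5. Proof of Theorem 1

Lemmas 3 and 4 give $R_\circ=E\{\psi(\bar K_\circ)1_{\Omega_1}\}+O(\gamma l^2/n)$. When $S=I$, we have $\psi\{\gamma(L^{-1}-I)\}=\alpha\,\mathrm{tr}\,\phi(L)$. Statement 1 now follows from Lemma 2 and (S.4), because for fixed $H$ we have $L_H=\Lambda_H+o(1)$ and $\varrho_H=o(1)$ on $\Omega_1$.

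The variable $\max_H\Delta_H$ has a bounded second moment. Unlikely events therefore contribute $O(n^{-3/2})$ to its expectation. By Lemma 1(i), $E\,\mathrm{tr}\,\widehat V_H=\mathrm{tr}(\Lambda-\Lambda_H)+o(1)$. Thus $D(H)\to0$ when $H\to\infty$ and $H/n\to0$. It also follows that $\Delta_H\le CD(H)+o(1)$ on $\Omega_1$.

Take expectations in Proposition 1 and use Jensen's inequality. With $D=D(H)$,
$$|R(H)-R_\circ-\alpha D|\le C\alpha\big[\{D+o(1)\}D+D^{3/2}+l^2(D/n)^{1/2}+n^{-3/2}\big].$$
The last two terms in brackets are $o(D)$ by Lemma 1(ii). This proves statement 2. It also proves statement 3 when $D(H)\le\epsilon_0$, for a small constant $\epsilon_0$.

After $\delta_0$ is decreased, $D(H)>\epsilon_0$ forces $\mathrm{tr}(\Lambda-\Lambda_H)\ge c\epsilon_0$. This holds for only finitely many $H$. For those $H$, use statement 1 and
$$\mathrm{tr}\,\phi(\Lambda_H)-\mathrm{tr}\,\phi(\Lambda)\ge c\,\mathrm{tr}(\Lambda-\Lambda_H),$$
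which holds because $\Lambda_H\preceq\Lambda$ and $\phi'\le-c$ on $(0,1]$. The assertion about $H^*$ follows from statements 2 and 3, since $\min_{\mathcal H_n}D\to0$. ∎

### S6. Proof of Corollary 1

In both cases $\mu$ is not a step function, so $D(H^*)\to0$ forces $H^*\to\infty$ and $H^*/n\to0$. It suffices to find $b_j(H)$ along such sequences. We use the identity
$$b_j(H)=\frac1n\sum_h\frac1{n_h}\sum_{i<k\text{ in slice }h}E\{\mu_j(U_{(k)})-\mu_j(U_{(i)})\}^2.\tag{S.6}$$

1\. By the mean value theorem and the DKW inequality, the difference in (S.6) likely equals $\{\mu_j'(h/H)+o(1)\}(U_{(k)}-U_{(i)})$. Also,
$$E(U_{(k)}-U_{(i)})^2=\frac{(k-i)(k-i+1)}{(n+1)(n+2)}.$$
Summation gives $b_j(H)=\{\int\mu_j'^2+o(1)\}/(12H^2)$. Minimizing (2.1) gives (2.3).

2\. Here $\mu=\lambda^{1/2}\Phi^{-1}$. The function $\chi(u)=u(\Phi^{-1})'(u)$ is increasing and at most $C/(1-u)$. It satisfies $\chi(u)^2\sim1/\{2\log(1/u)\}$ as $u\to0$.

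Put $\theta_{ik}=\log(U_{(k)}/U_{(i)})$. The difference $\Phi^{-1}(U_{(k)})-\Phi^{-1}(U_{(i)})$ lies between $\chi(U_{(i)})\theta_{ik}$ and $\chi(U_{(k)})\theta_{ik}$. By Rényi's representation, $\theta_{ik}$ is independent of $U_{(k)}$ and has the law of $\sum_{r=i}^{k-1}\omega_r/r$, with independent standard exponential $\omega_r$.

Consider a slice $h\le(H+1)/2$. Then $E\chi(U_{(k)})^4\le C$, and Markov's inequality at the level $(h/H)^{1/2}$ gives $E\chi(U_{(k)})^2\le C/\log(2H/h)$. Also $n_h^{-2}\sum_{i<k}E\theta_{ik}^2\le C/h^2$. So this slice contributes at most $C/\{Hh^2\log(2H/h)\}$ to (S.6).

For fixed $h$, the sum $n_h^{-2}\sum_{i<k}E\theta_{ik}^2$ tends to $c_h$, the variance of the logarithm of a uniform variable on $(h-1,h)$. Markov's inequality at the levels $H^{-1+\epsilon}$ gives $2\log H\cdot E\chi(U_{(k)})^2\le1+o(1)$. Conversely, $2\log H\cdot\chi(U_{(i)})^2\to1$ in probability when $i\asymp n/H$. By Fatou's lemma, the contribution of the slice is therefore asymptotic to $\lambda c_h/(2H\log H)$.

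The bound for general $h$ permits summation, and the upper slices are treated symmetrically. Hence $b_1(H)\sim\lambda c_*/(H\log H)$, where $c_*=\sum_hc_h$ has the stated form. A minimizer of (2.1) then has $\log H\sim\frac12\log n$, and the formula follows. ∎

### S7. Proof of Theorem 2

Put $D_*=\min_{\mathcal C_n}D$ and $\widehat D_*=\min_{\mathcal C_n}\widehat D$. Then $E\widehat D_*\le D_*$, and $\widehat D_*=o(1)$ on $\Omega_1$. By Theorem 1, the minimum in (2.5) is asymptotic to $\alpha D_*$. Fix $\epsilon\in(0,1)$ and define the $\mathcal Z$-measurable set
$$\mathcal G=\{H\in\mathcal C_n:\widehat D(H)\le(1+\epsilon)\widehat D_*+l^7/n\}.$$

*Step 1: both rules select from $\mathcal G$.* Work on $\Omega$. By Lemma 1(i), Proposition 1 and (S.1), there is a $\Delta_0>0$ such that each $H\in\mathcal C_n$ with $\Delta_H\le\Delta_0$ belongs to $\mathcal H_n$ and satisfies
$$|\mathrm{Cr}(H)-\kappa-\widehat D(H)|\le\tfrac\epsilon4\widehat D(H)+C_\epsilon l^4/n.\tag{S.7}$$
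In particular, some $H\in\mathcal G$ has $\mathrm{Cr}(H)=\mathrm{tr}\,\phi(\Lambda)+o(1)$.

Now suppose $\Delta_H>\Delta_0$, so that $\mathrm{tr}(\Lambda-\Lambda_H)\ge\Delta_0/2$. Identity (S.3) holds whether or not $H$ is admissible. By Weyl's inequality, the $\hat\lambda_j$ are within $o(1)$ of the eigenvalues of $\Lambda_H$. The penalty in (2.4) is nonnegative and $\phi'\le-c$. Hence $\mathrm{Cr}(H)\ge\mathrm{tr}\,\phi(\Lambda)+c\Delta_0-o(1)$.

Combining this with (S.7), every $H\in\mathcal C_n\setminus\mathcal G$ satisfies $\mathrm{Cr}(H)-\min\mathrm{Cr}\ge l^7/(2n)$. Thus $\widehat H\in\mathcal G$, and the conditional probability that $\widetilde H\notin\mathcal G$ is at most $ne^{-l^2/2}$. Lemma 1(ii) gives $l^7/n=o(D_*)$. Since $\epsilon$ is arbitrary, the bound on $E\widehat D(\widehat H)$ follows.

*Step 2: reduction to the remainders.* For either rule, let $\pi_H$ be its selection probabilities restricted to $\mathcal G$ and renormalized. They are determined by $(\mathcal Z,P)$. For $H\in\mathcal G$,
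$$\Delta_H\le\bar\Delta:=C(\widehat D_*+l^7/n).$$
We have $E\bar\Delta\le CD_*$. On $\Omega_1$, also $\bar\Delta=o(1)$ and $\Delta_H^2+\varrho_H=o(\bar\Delta)$. By Proposition 1, the excess risk of the rule is at most
$$\{1+\epsilon+o(1)\}\alpha D_*+E\Big(1_\Omega\sum_{H\in\mathcal G}\pi_H\xi_H\Big).\tag{S.8}$$
It remains to show that the last term is $o(\gamma D_*)$. On $\mathcal G$, (S.4) gives $|\xi_H|+|\zeta_H|\le s:=s_1+s_2$, where
$$s_1=C\gamma\bar\Delta^{3/2},\qquad s_2=C\gamma l^2(\bar\Delta/q)^{1/2}.$$

*Step 3: the rule $\widehat H$.* If $p\ge n^{7/8}$, then $qD_*\ge cn^{1/56}$ by Lemma 1(ii). Hence
$$E(s1_{\Omega_1})\le o(\gamma D_*)+C\gamma l^2(D_*/q)^{1/2}=o(\gamma D_*).$$

*Step 4: the rule $\widetilde H$.* Let $\bar\pi_H$ be proportional to $\exp\{-\overline{\mathrm{Cr}}(H)/\tau\}$ on $\mathcal G$. These probabilities are $\mathcal Z$-measurable, so (S.4) gives
$$E\Big(1_{\Omega_2}\sum_{H\in\mathcal G}\bar\pi_H\xi_H\,\Big|\,\mathcal Z\Big)=o(\gamma\bar\Delta)\quad\text{on }\Omega_1.$$
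The term $\kappa$ cancels from $\pi_H$. So on $\Omega$ the ratio $\pi_H/\bar\pi_H$ lies between $e^{-2s/\tau}$ and $e^{2s/\tau}$. Consequently,
$$\Big|\sum_{H\in\mathcal G}(\pi_H-\bar\pi_H)\xi_H\Big|\le Cs\min(1,s/\tau)\le C(s_1+s_2^2/\tau)\le C\gamma\bar\Delta\big(\bar\Delta^{1/2}+l^{-1}\big).$$
The last inequality uses $\gamma/q\asymp1/n$ and $\tau=l^5/n$. Thus the last term of (S.8) is $o(\gamma D_*)$ for every $p$. Letting $\epsilon\to0$ proves statements 1 and 2.

*Step 5: smooth curves.* By Chernoff's bound, it is likely that $U_{(k)}-U_{(i)}=\{1+o(1)\}(k-i)/n$ for all $k-i\ge l^2$. The calculation in Section S6 then gives $\hat b_j(H)=\{\int\mu_j'^2+o(1)\}/(12H^2)$, uniformly as $H\to\infty$ with $H\le n^{1/2}$. By Step 1, it is likely that $\widehat H\le Cn^{1/3}$, and Lemma 1(i) shows that $\widehat H\to\infty$ in probability. Step 1 therefore makes $\widehat H$ an asymptotic minimizer of the same function that led to (2.3). Hence $\widehat H/H^*\to1$ in probability. ∎

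## References

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *The Annals of Statistics* **47**, 612–640.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D. and Zhang, X. (2014). Fused estimators of the central subspace in sufficient dimension reduction. *Journal of the American Statistical Association* **109**, 815–827.

Donald, S. G. and Newey, W. K. (2001). Choosing the number of instruments. *Econometrica* **69**, 1161–1191.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *The Annals of Statistics* **20**, 1040–1061.

Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* **52**, 3396–3410.

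Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics* **49**, 1–20.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *The Annals of Statistics* **46**, 580–610.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Wang, C., Yu, Z. and Zhu, L. (2021). On cumulative slicing estimation for high dimensional data. *Statistica Sinica* **31**, 223–242.

Wang, T. (2022). Dimension reduction via adaptive slicing. *Statistica Sinica* **32**, 499–516.

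Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association* **105**, 1455–1466.

Zhu, L.-X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statistica Sinica* **5**, 727–736.
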